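# Hiding the Direction of Causal Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard rule of causal inference takes the true direction of time to be the one in which regression leaves independent noise. For ARMA processes with an autoregressive part, only Gaussian noise defeats this rule. We determine what remains of it when the regression may be nonlinear and may use the whole past. Two densities are the forward and the backward noise of one stationary time series if and only if they have the same differential entropy. Apart from finite entropy and a logarithmic moment, nothing is assumed. We also identify the closure of the class of such series, and with it the alternatives that a test can detect. The closure contains every causal autoregression with Laplace, Student or Cauchy noise, for a fixed exponential noise law. Finally, for regular noise laws we find the least memory needed to hide the direction of time, including the constant.

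## 1. Introduction

Additive noise methods infer that $X$ causes $Y$ when $Y$ is a function of $X$ plus independent noise, and no such description exists with the roles exchanged (Shimizu et al., 2006; Hoyer et al., 2009). They rest on theorems saying that both descriptions can rarely hold together. For two variables and smooth models, the noise must then belong to one of a few parametric families (Zhang & Hyvärinen, 2009).

Peters et al. (2009) examined this principle on time series, where the true direction is known. They showed that a causal ARMA process with an autoregressive part has a backward ARMA model with independent noise only if it is Gaussian. Bauer et al. (2016) treated vector ARMA processes, and Peters et al. (2013) used nonlinear models of finite order for causal discovery. Related results cover general linear processes (Cheng, 1992; Gouriéroux & Zakoïan, 2015). Peters et al. (2009) proposed extending their theory to nonlinear models. A moving average term already makes the regression on past observations one of infinite order, so the natural class consists of all series of the form
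$$X_t=f(X_{t-1},X_{t-2},\dots)+\epsilon_t .$$

We prove that in this class the shape of the noise is irrelevant. Any two noise laws with equal entropy occur as the forward and the backward noise of one series. Such series are also abundant. Suppose that the finite-dimensional distributions of a process contain the two laws as convolution factors at their two ends. Independent stretches of this process, as long as we like, can then be joined by *single* observations so that the result has exactly independent noise in both directions. To our knowledge, earlier work neither determines the possible pairs of noise laws nor gives an approximation result of this kind.

Peters et al. (2009) also raised the question of how their asymmetry is related to entropy, and Janzing (2010) studied it in a physical model. Here the relation is exact. For the series we construct, the noise that regression recovers is the one with the larger entropy, and both are recovered when the entropies agree.

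Several ideas come from elsewhere. The necessity of equal entropy is the classical invariance of the entropy rate under time reversal. The sufficiency is analogous to the isomorphism theorem of Ornstein (1970), which does not, however, respect addition or the order of time. Our construction recycles randomness as in bits-back coding (Hinton & van Camp, 1993) and posterior matching (Shayevitz & Feder, 2011). Its analysis follows the idea of Ruelle's (1978) inequality. Chan & Tong (2010) used Lyapunov exponents to study local invertibility of nonlinear ARMA models; we need global invertibility at exponent zero, without smoothness. Our lower bound on memory is modelled on a theorem of Harvey & Peres (2011) for finitary codes.

Section 2 defines the model and gives the construction. Section 3 states and proves the three theorems, with technical steps deferred to the appendices. Section 4 applies them to examples, including the noise laws simulated by Peters et al. (2009).

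## 2. Method

### 2.1. Model

A *time series* is a strictly stationary real process $(X_t)_{t\in\mathbb Z}$ with $\mathbf E\log(1+|X_0|)<\infty$. We write $X_{a:b}=(X_a,\dots,X_b)$, and $X_{<t}$ and $X_{>t}$ for the past and the future. A *noise density* is a probability density $q$ on $\mathbb R$ with $\int q(x)\log(1+|x|)\,dx<\infty$ and $\int q|\log q|<\infty$. Throughout, $q$ and $r$ are noise densities, with distribution functions $\Phi_q,\Phi_r$ and quantile functions $Q,R$.

Differential entropy, discrete entropy and mutual information are denoted by $h$, $H$ and $I$. Besides the chain rule and Gibbs' inequality, we use two standard facts. Mutual information is continuous along increasing $\sigma$-fields (Pinsker, 1964). It is also lower semicontinuous under weak convergence of joint laws on Polish spaces (Posner, 1975).

A time series has *forward noise* $q$ if, for some measurable $f$,
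$$X_t=f(X_{<t})+\epsilon_t,\qquad \epsilon_t\sim q\ \text{ independent of }X_{<t}.$$
It has *backward noise* $r$ if, for some measurable $\tilde f$,
$$X_t=\tilde f(X_{>t})+\eta_t,\qquad \eta_t\sim r\ \text{ independent of }X_{>t}.$$
Each of these noise sequences is automatically iid. We call the series *$(q,r)$-reversible* if both properties hold. As in Peters et al. (2009), the reversed series need not have the same distribution as the original one.

The first lemma says when regression can recover a hidden additive noise. Let $\bar h(X)=\lim_n h(X_{1:n})/n$ be the entropy rate.

**Lemma 1** *Let $X$ be a time series and let $(X_t,F_t)$ be jointly stationary. Suppose that $X_t-F_t$ has density $q$ and is independent of $(X_{<t},F_t)$. Then $h(q)\le\bar h(X)<\infty$, and the following are equivalent:*

*(i) $F_t$ is almost surely a function of $X_{<t}$.*

*(ii) $X$ has forward noise $q$.*

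*(iii) $\bar h(X)=h(q)$.*

**Proof.** Gibbs' inequality against the Cauchy density gives $h(X_0)<\infty$. Hence $I(X_0;X_{<0},F_0)=h(X_0)-h(q)$ is finite. By the chain rule,
$$h(X_{1:n})=nh(X_0)-\sum_{k=1}^{n-1}I(X_0;X_{-k:-1}).$$
It follows that $\bar h(X)=h(X_0)-I(X_0;X_{<0})$, and therefore
$$\bar h(X)-h(q)=I(X_0;F_0\mid X_{<0})\ge0. \tag{1}$$
The right side vanishes exactly when the conditional density $q(\cdot-F_0)$ is a function of $X_{<0}$. Distinct shifts of $q$ are distinct densities, so (i) and (iii) are equivalent. Clearly (i) implies (ii). Applying (1) with $f(X_{<t})$ in place of $F_t$ shows that (ii) implies (iii). □

Reversibility has an immediate consequence for finite windows. Let $\mathcal D_n(q)$ be the set of laws of $Z+(0,\dots,0,\epsilon)$, where $Z$ is any random vector in $\mathbb R^n$ and $\epsilon\sim q$ is independent of $Z$. This set is convex. It is also weakly closed, because tightness of the sums implies tightness of the vectors $Z$.

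We call a time series $Y$ *$(q,r)$-divisible* if, for every $n$, the law of $(Y_1,\dots,Y_n)$ lies in $\mathcal D_n(q)$ and the law of $(Y_n,\dots,Y_1)$ lies in $\mathcal D_n(r)$. Reversible series are divisible, but divisibility is much weaker. Any time series becomes $(q,r)$-divisible when iid measurement noise with density $q*r$ is added to it.

### 2.2. Algorithm

Fix a $(q,r)$-divisible series $Y$ and $0<\delta\le1$. Divisibility implies that $Y_{1:l}$ has a density $p_l$; we set $p_0=1$. A *random word* $B$ has length $l\ge0$ with probability $\pi_l=\delta(1-\delta)^l$, and given its length it has density $p_l$. Algorithm 1 joins such words together.

> **Algorithm 1** Hiding the Time Direction
>
> **Input:** $Y$, $q$, $r$, $\delta$
>
> 1. Mark each $t\in\mathbb Z$ independently with probability $\delta$.
> 2. For each pair $s<s'$ of consecutive marks, independently:
>    - fill $X_{s+1:s'-1}$ with a copy $B_s$ of $Y_{1:s'-s-1}$;
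>    - draw $W_s$ uniformly from $[0,1]$;
>    - compute the keys $U_s=G_{B_s}^{-1}(W_s)$ and $V_s=\tilde G_{B_s}^{-1}(W_s)$.
> 3. For each pair $s<s'$ of consecutive marks, set $X_{s'}=R(V_s)+Q(U_{s'})$.
>
> **Output:** $X$

The distribution functions $G_b$ and $\tilde G_b$ come from two ways of generating a random word.

- **Forward key.** Partition $[0,1]$ into intervals of lengths $\pi_0,\pi_1,\dots$, and let $L(u)=l$ on the $l$th interval. Let $U$ be uniform. Its relative position in its interval is uniform and independent of $L(U)$. Split the binary digits of this position into independent uniform variables $U^{(1)},U^{(2)},\dots$

  By divisibility, the conditional law of $Y_j$ given $Y_{1:j-1}=y$ is $q*\mu_{j,y}$ for a probability kernel $\mu_j$. Let $F_j(U,y)$ be the $U^{(j)}$-quantile of $\mu_{j,y}$. With iid $e_j\sim q$ independent of $U$, the recursion
  $$b_j=F_j(U,b_{1:j-1})+e_j,\qquad j=1,\dots,L(U), \tag{2}$$
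  produces a random word. Given a word $b$ of length $l$, the conditional density of $U$ is
  $$g_b(u)=\frac{\mathbf 1\{L(u)=l\}}{\pi_l\,p_l(b)}\prod_{j=1}^l q\big(b_j-F_j(u,b_{1:j-1})\big). \tag{3}$$
  Let $G_b$ be its distribution function.

- **Backward key.** In the same way, a uniform variable $V$ and iid noise with density $r$ generate a random word from right to left. Given the word $b$, the conditional density of $V$ has the form
  $$\tilde g_b(v)=\frac{\mathbf 1\{L(v)=l\}}{\pi_l\,p_l(b)}\prod_{j=1}^l r\big(b_j-\tilde F_j(v,b_{j+1:l})\big). \tag{4}$$
  Let $\tilde G_b$ be its distribution function. On the null set of words for which (3) or (4) is not a probability density, we use the uniform density instead.

Conditionally on a mark at $s$, the successive pairs $(B,W)$ to the right of $s$ are iid and independent of everything drawn to the left of $s$. Each such $B$ is a random word. By Step 2, $(B,U)$ has the joint law given by (2), and $(B,V)$ has the joint law given by the backward recursion. In particular, both keys are uniform. Given the word, each key is an increasing function of the other.

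## 3. Time Identifiability

The first theorem is our main result.

**Theorem 1** *Let $q$ and $r$ be noise densities.*

*(a) A $(q,r)$-reversible time series exists if and only if $h(q)=h(r)$.*

*(b) Suppose that $h(q)=h(r)$. A time series is a limit of $(q,r)$-reversible ones if and only if it is $(q,r)$-divisible. Convergence of the finite-dimensional distributions may be understood weakly or in total variation.*

*(c) For any $q,r$ and any $(q,r)$-divisible $Y$, the output $X$ of Algorithm 1 is an exponentially $\beta$-mixing time series with*
$$\bar h(X)=\max\{h(q),h(r)\},\qquad d_{\mathrm{TV}}(X_{1:n},Y_{1:n})\le n\delta .$$
*It has forward noise $q$ if and only if $h(q)\ge h(r)$, and backward noise $r$ if and only if $h(r)\ge h(q)$.*

**Proof.** We begin with (c). The idea is that an observer who knows one key can compute all later keys from the data. When $h(q)\ge h(r)$, errors in this computation grow subexponentially. A message of negligible length per observation therefore suffices to predict the series, and such a message cannot affect the entropy rate.

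*Step 1: hidden additive noise.* The process $X$ is stationary. The law of $X_0$ is a mixture of the law of $Y_0$ and $q*r$, so it has a logarithmic moment.

Let $s$ be the last mark before $t$, and define the state
$$\Theta_t=(U_s,X_{s+1:t-1})\in[0,1]\times\bigsqcup_{l\ge0}\mathbb R^l .$$
If $t-s\le L(U_s)$, put $F(\Theta_t)=F_{t-s}(U_s,X_{s+1:t-1})$. Otherwise $t$ is a mark and $X_{s+1:t-1}=B_s$, and we put
$$F(\Theta_t)=R\big(\tilde G_{B_s}^{-1}(G_{B_s}(U_s))\big)=R(V_s).$$
We claim that $\epsilon_t=X_t-F(\Theta_t)$ has density $q$ and is independent of $(X_{<t},\Theta_{\le t})$.

To see this, fix $s<t$ and condition on a mark at $s$. This is the last mark before $t$ exactly when $L(U_s)\ge t-s-1$. On that event, $(X_{<t},\Theta_{\le t})$ is determined by the variables drawn to the left of $s$, by $U_s$, and by the first $t-s-1$ letters of $B_s$. If $L(U_s)\ge t-s$, then $\epsilon_t$ is the next noise variable in (2). Otherwise $\epsilon_t=Q(U_t)$, where $U_t$ is the key of a new, independent word. In both cases the conditional density is $q$, which proves the claim.

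Lemma 1 now gives $\bar h(X)\ge h(q)$. Reversing time in Algorithm 1 reverses $Y$ and exchanges $(q,U)$ with $(r,V)$, so also $\bar h(X)\ge h(r)$. By this symmetry, the entropy formula follows once we prove
$$h(q)\ge h(r)\quad\Longrightarrow\quad \bar h(X)\le h(q). \tag{5}$$

*Step 2: the recursion for the keys.* Let $\tau$ be the first mark in $\{1,2,\dots\}$. In this step and the next, index the words after $\tau$ and their keys by $k=1,2,\dots$ Let $J_k=R(V_k)+Q(U_{k+1})$ be the observation that follows $B_k$. Then $U_{k+1}=\phi_k(U_k)$, where
$$\phi_k(u)=\Phi_q\Big(J_k-R\big(\tilde G_{B_k}^{-1}(G_{B_k}(u))\big)\Big).$$
The map $\phi_k$ depends only on the observed values $B_k$ and $J_k$.

Apart from a reflection, $\phi_k$ is composed of two distribution functions and two quantile functions. Lemma 3 in Appendix B applies to each of them, conditionally on $B_k$ for the inner two. By the chain rule, almost surely,
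$$\log|\phi_k'(U_k)|=\log\frac{g_{B_k}(U_k)}{\tilde g_{B_k}(V_k)}+\log\frac{q(Q(U_{k+1}))}{r(R(V_k))}.$$
The denominators in (3) and (4) cancel. Each letter of the word thus contributes $h(r)-h(q)$ in expectation, and so does the last term. The mean length of a word is $1/\delta-1$. Hence the expression is integrable, and
$$\mathbf E\log|\phi_k'(U_k)|=\frac{h(r)-h(q)}{\delta}\le0. \tag{6}$$

To control finite errors, define
$$\Lambda_k(\rho)=\sup_{0<|u-U_k|\le\rho}\log\frac{|\phi_k(u)-\phi_k(U_k)|}{|u-U_k|}.$$
We have
$$\mathbf E\log g_B(U)=I(U;B)\le H(\pi)+(1/\delta-1)\big(h(Y_0)-h(q)\big)<\infty .$$
The negative part of $\log g_B(U)$ has expectation at most one, so the positive part is integrable. The slope bounds of Lemma 3 now give $\mathbf E\Lambda_k(1)^+<\infty$. Moreover, $\Lambda_k(\rho)$ decreases to $\log|\phi_k'(U_k)|$ as $\rho\downarrow0$. Given $\gamma>0$, monotone convergence and (6) let us fix $\rho>0$ with $\mathbf E\Lambda_k(\rho)<\gamma$.

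*Step 3: tracking the keys.* Consider the message
$$S_n=\big(\min\{\tau,n\},\ \lfloor e^{2\gamma n}U_1\rfloor\big),\qquad H(S_n)\le2\gamma n+O(\log n).$$
It provides an estimate $\hat U_1\in[0,1]$ within $e^{-2\gamma n}$ of $U_1$. Starting after $\tau$, a decoder reads $L(\hat U_k)$ observations as the word $B_k$ and the next one as $J_k$. It then applies the resulting map to $\hat U_k$ to obtain $\hat U_{k+1}$.

Two events have probability tending to one. The first is
$$\max_{0\le j\le n}\sum_{k=1}^j\Lambda_k(\rho)\le\gamma n,$$
by the strong law for the stationary, 1-dependent sequence $\Lambda_k(\rho)$. The second is that each of $U_1,\dots,U_n$ is farther than $e^{-\gamma n}$ from the ends of its interval in the partition defining $L$. The complement of this event has probability at most
$$n\sum_l\min\{\pi_l,2e^{-\gamma n}\}\le\sqrt2\,n\,e^{-\gamma n/2}\sum_l\sqrt{\pi_l}\longrightarrow0 .$$

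Suppose that both events occur, that $\tau<n$, and that $e^{-\gamma n}\le\rho$. Induction on $j$ shows that every word is read with its correct length and that
$$|\hat U_j-U_j|\le\exp\Big(-2\gamma n+\sum_{k<j}\Lambda_k(\rho)\Big)\le e^{-\gamma n}.$$
For $\tau<t\le n$, the decoder therefore recovers $\Theta_t$ to within $e^{-\gamma n}$, using only $S_n$ and $X_{1:t-1}$. Lemma 2 in Appendix A yields $\bar h(X)\le h(q)+2\gamma$. Letting $\gamma\downarrow0$ proves (5). The statements about forward and backward noise follow from Lemma 1.

*Step 4: approximation and mixing.* Conditionally on there being no mark in $\{1,\dots,n\}$, the vector $X_{1:n}$ has the law of $Y_{1:n}$, because $Y$ is stationary. This gives the bound $n\delta$.

Realize the algorithm by attaching to every site, independently, a mark indicator, a copy of $Y$ and a uniform variable. Each word uses the variables at the mark on its left. If there is a mark in $[1,m]$, then $X_{\le0}$ is determined by the sites up to $m$. If there is a mark in $[m+1,2m]$, then $X_{>2m}$ is determined by the sites after $m$. Hence the $\beta$-mixing coefficient at lag $2m+1$ is at most $4(1-\delta)^m$. This completes (c).

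*Step 5: parts (a) and (b).* If $X$ is $(q,r)$-reversible, Lemma 1 applied in both directions gives $h(q)=\bar h(X)=h(r)$. For the converse, apply (c) to an iid series with density $q*r$. In (b), limits of reversible series are divisible because the sets $\mathcal D_n$ are closed. The converse follows from (c) as $\delta\to0$. □

The constructed series has no hidden deterministic component: it is generated by its own noise. Indeed, $t$ must be a mark if
$$s+1+L(\Phi_q(\epsilon_s))\le t\qquad\text{for all }s<t.$$
This event has probability $\prod_{j\ge1}(1-(1-\delta)^j)>0$, so by ergodicity it occurs arbitrarily far in the past. After a known mark, the noise determines all later observations. Thus $X_t$ is a function of $\epsilon_{\le t}$ and, by symmetry, also a function of $\eta_{\ge t}$.

To decide on a direction, a method must reject the hypothesis that both directions fit. Theorem 1 determines when this can be done. The first half of the next result has the same form as the impossibility theorem of Shah & Peters (2020) for conditional independence.

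**Theorem 2** *Let $h(q)=h(r)$, and let $Y$ be an ergodic time series.*

*(a) Suppose that $Y$ is $(q,r)$-divisible. If a test based on $n$ observations has level $\alpha$ for all exponentially $\beta$-mixing $(q,r)$-reversible series, then it rejects $Y$ with probability at most $\alpha$.*

*(b) Otherwise there are tests whose power against $Y$ tends to one, and whose level over all $(q,r)$-reversible series tends to zero exponentially in $n$.*

**Proof.** In (a), Theorem 1(c) bounds the rejection probability by $\alpha+n\delta$ for every $\delta\in(0,1]$.

In (b), we may assume by symmetry that the law of $Y_{1:m}$ lies outside $\mathcal D_m(q)$. This set is convex and weakly closed. By the Hahn–Banach theorem there is a continuous $\varphi$ with $|\varphi|\le1$ whose integral is nonpositive on $\mathcal D_m(q)$, while $\mathbf E\varphi(Y_{1:m})=2c>0$. Taking the vector $Z$ in the definition of $\mathcal D_m(q)$ to be constant gives
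$$\int\varphi(z_1,\dots,z_{m-1},z_m+e)\,q(e)\,de\le0\qquad\text{for all }z\in\mathbb R^m .$$
So for every series with forward noise $q$, the sum $\sum_{t=m}^n\varphi(X_{t-m+1:t})$ is a supermartingale. Reject when it is at least $c(n-m+1)$. By the Azuma–Hoeffding inequality, the level is at most $e^{-c^2(n-m+1)/2}$. By the ergodic theorem, the power tends to one. □

Although the shape of the noise does not restrict reversibility, it determines how much memory is required. We measure memory by the predictive information (Bialek et al., 2001). For a series with forward noise $q$, this is
$$I_n=I(X_{1:n};X_{\le0})=h(X_{1:n})-nh(q).$$
Let $\sigma_q^2$ be the variance of $\log q(\epsilon)$ for $\epsilon\sim q$.

Call $q$ *regular* if it is positive and locally Lipschitz on an open interval, vanishes outside it, and satisfies $\min\{\Phi_q,1-\Phi_q\}\,|q'|\le Cq^2$ almost everywhere on it. This is the tail condition of Csörgő & Révész (1978). Gaussian, Laplace, Cauchy, Student, uniform and exponential densities are all regular.

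**Theorem 3** *Let $h(q)=h(r)$ and $\sigma_q,\sigma_r<\infty$. Every $(q,r)$-reversible time series satisfies*
$$\liminf_{n\to\infty}\frac{I_n}{\sqrt n}\ \ge\ \sqrt{2/\pi}\;|\sigma_q-\sigma_r| .$$
*If $q$ and $r$ are regular, the right side equals the infimum of $\limsup_n I_n/\sqrt n$ over all such series.*

**Proof.** We use the following fact. A centered random walk with step variance $\sigma^2$ satisfies
$$\mathbf E\max_{0\le k\le n}T_k=(\sigma+o(1))\sqrt{2n/\pi}. \tag{7}$$
This is the limit theorem of Erdős & Kac (1946), with uniform integrability supplied by Doob's $L^2$ inequality.

Write $h_0$ for the common entropy, and define the centered random walks
$$T_k=\sum_{t=1}^k\big(\log q(\epsilon_t)+h_0\big),\qquad \tilde T_k=\sum_{t=1}^k\big(\log r(\eta_t)+h_0\big).$$
Let $p$ denote the finite-dimensional densities of $X$. For $0\le k\le n$, put
$$N_k=\frac{p(X_{1:k})}{\prod_{t=1}^k r(\eta_t)},\qquad N_k'=\frac{p(X_{k+1:n}\mid X_{1:k})}{\prod_{t=k+1}^n q(\epsilon_t)} .$$
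The first denominator is the conditional density of $X_{1:k}$ given $X_{>k}$. The second is the conditional density of $X_{k+1:n}$ given $X_{\le k}$. Hence $\mathbf EN_k\le1$ and $\mathbf EN'_k\le1$. By Jensen's inequality, $\mathbf E\max_k\log N_k\le\log(n+1)$, and likewise for $N_k'$.

For every $k$,
$$T_k-\tilde T_k=\log\frac{\prod_{t=1}^nq(\epsilon_t)}{p(X_{1:n})}+\log N_k+\log N'_k .$$
The first term on the right does not depend on $k$ and has mean $I_n$. Therefore
$$I_n\ge\mathbf E\max_k(T_k-\tilde T_k)-2\log(n+1).$$
The maximum is at least $\max_kT_k-\max_k\tilde T_k$. It is also at least $\max_k(-\tilde T_k)-\max_k(-T_k)$. The lower bound now follows from (7). The matching construction is given in Appendix C. □

## 4. Examples

**Nonlinear moving averages.** For $\delta=1$ all words are empty, and Algorithm 1 gives the 1-dependent series
$$X_t=\epsilon_t+R(\Phi_q(\epsilon_{t-1})).$$
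So every pair of noise laws with equal entropy is realized by a monotone moving average of order one. For $q=r$ this is the MA(1) process with coefficient one, which Peters et al. (2009) noted as an exception to their theorem.

For standard normal $\epsilon_t$ with distribution function $\Phi$, the series
$$X_t=\epsilon_t+\sqrt{2\pi e}\;\Phi(\epsilon_{t-1})$$
has Gaussian forward noise and *uniform* backward noise. Here $\sigma_q^2=1/2$ and $\sigma_r=0$. Every series with this pair of noise laws thus has $I_n\ge(1-o(1))\sqrt{n/\pi}$. If $f_k$ approximates $f$ using only $k$ lags, Gibbs' inequality gives $I_n\le\frac12\sum_{k<n}\mathbf E(f-f_k)^2$. Hence the error $\mathbf E(f-f_k)^2$ cannot be $o(k^{-1/2})$.

**Laplace, Student and Cauchy autoregressions.** Let $Y_t=\sum_{j\ge1}a_jY_{t-j}+\xi_t$ be a causal AR process, or a causal and invertible ARMA process in autoregressive form. Suppose that the logarithm of the noise density $q_0$ is $\kappa$-Lipschitz, as it is for these three families. We have
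$$p_n(y)=\mathbf E\prod_{t=1}^nq_0\Big(y_t-\sum_{j<t}a_jy_{t-j}-\sum_{j\ge t}a_jY_{t-j}\Big).$$
Consequently $p_n$ is bounded, and $\log p_n$ is $K$-Lipschitz in each coordinate, where $K=\kappa(1+\sum_j|a_j|)$. Therefore $p_n+K^{-1}\partial_ip_n$ is a probability density for each $i$. Integration by parts shows that convolving it with $Ke^{-Kx}\mathbf 1\{x>0\}$ in coordinate $i$ returns $p_n$.

Thus $Y$ is $(q,q)$-divisible, with $q$ exponential of mean $1/K$. By Theorem 2, no test at any sample size separates $Y$ from the series that have this noise in both directions. The noise level does not shrink with the sample size. For $Y_t=Y_{t-1}/2+\xi_t$ with standard Laplace noise, it is $1/K=2/3$.

**Uniform autoregressions.** Let $Y_t=aY_{t-1}+\xi_t$ with $0<a<1$ and $\xi_t$ uniform on $[-1,1]$. Put $c=1/(1-a)$. For every $\gamma>0$, the event $Y_2>c-\gamma$ has positive probability and forces $c-\gamma/a<Y_1\le c$. A backward convolution factor would have support of diameter at most $\gamma/a$ for all $\gamma$, which no density has. So Theorem 2(b) applies to every pair $(q,r)$ of equal entropy, and reversibility can be rejected without any assumption on memory.

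**Measurement noise.** Any time series observed with independent iid noise of density $q$ is $(q,q)$-divisible. It cannot be separated from the $(q,q)$-reversible series, however irreversible the underlying dynamics are.

## 5. Discussion and Future Work

For general nonlinear autoregressions, independent noise in both directions imposes just one condition on the two noise laws, namely equal entropy. For given laws, its only testable consequence is divisibility. Non-Gaussianity alone therefore does not identify the direction of time. This is consistent with the theorem of Peters et al. (2009), and it shows that their restriction of the model class is essential. Theorem 3 supplies a nonparametric restriction that restores some identifiability: if $I_n=o(\sqrt n)$, the two noise laws must also satisfy $\sigma_q=\sigma_r$.

The results have two limitations. The mixing rate in Theorem 1 deteriorates as $\delta\to0$, so Theorem 2(a) does not exclude tests that assume a known mixing rate. Also, Theorem 3 gives no obstruction when $\sigma_q=\sigma_r$. We have not decided which densities $q$ admit a dependent, mixing $(q,q)$-reversible series with bounded $I_n$, or with an exponentially fading regression function. Vector-valued series are a further open case, since Step 3 of Algorithm 1 uses scalar quantile functions.

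## A. Prediction from a Short Message

**Lemma 2** *Let $X$ be a time series and let $(X_t,\Theta_t)$ be stationary, with $\Theta_t$ in a Polish metric space. Suppose that $X_t=F(\Theta_t)+\epsilon_t$, where $F$ is measurable and $\epsilon_t\sim q$ is independent of $(X_{<t},\Theta_t)$.*

*Let $S_n$ be discrete variables with $H(S_n)\le cn+o(n)$. Suppose that there are functions $\hat\Theta_{n,t}$ of $(S_n,X_{1:t-1})$ whose distance from $\Theta_t$ tends to zero in probability, uniformly in $\sqrt n\le t\le n$. Then $\bar h(X)\le h(q)+c$.*

**Proof.** The chain rule gives
$$h(X_{1:n})\le H(S_n)+\sum_{t=1}^nh(X_t\mid S_n,X_{1:t-1})\le H(S_n)+\sum_{t=1}^n\big[h(X_0)-I(X_t;\hat\Theta_{n,t})\big].$$
For any choice of $t_n\in[\sqrt n,n]$, the pair $(X_{t_n},\hat\Theta_{n,t_n})$ converges in law to $(X_0,\Theta_0)$. By lower semicontinuity,
$$\liminf_n\ \min_{\sqrt n\le t\le n}I(X_t;\hat\Theta_{n,t})\ \ge\ I(X_0;\Theta_0)=h(X_0)-h(q).$$
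The terms with $t<\sqrt n$ contribute at most $O(\sqrt n)$. Dividing by $n$ proves the claim. □

## B. Slope Condition

Let $d(x,y)=\min\{|x-y|,1\}$, and define
$$\operatorname{sl}(M,x)=\sup_{y\ne x}\frac{d(M(y),M(x))}{d(y,x)} .$$
These slopes are submultiplicative under composition. Quantile functions are extended to $0$ and $1$ by their limits, and distribution functions to $\pm\infty$ likewise.

**Lemma 3** *Let $\xi$ have density $g$ and distribution function $G$, and let $W=G(\xi)$. Almost surely $G^{-1}(W)=\xi$, $G'(\xi)=g(\xi)\in(0,\infty)$ and $(G^{-1})'(W)=1/g(\xi)$. Moreover,*
$$\mathbf E\log^+\operatorname{sl}(G,\xi)\le2\,\mathbf E\log^+g(\xi)+4,\qquad \mathbf E\log^+\operatorname{sl}(G^{-1},W)\le2\,\mathbf E\log^+|\xi|+16 .$$

**Proof.** Lebesgue's differentiation theorem gives $G'(\xi)=g(\xi)\in(0,\infty)$ almost surely. At such a point, $G(y)<W$ for $y<\xi$ and $G(y)>W$ for $y>\xi$. So $G^{-1}$ is continuous at $W$, with value $\xi$. Its derivative follows from $G(G^{-1}(w))=w$.

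For a bounded nondecreasing function $M$ on an interval, the Hardy–Littlewood maximal inequality states that
$$\operatorname{Leb}\Big\{x:\sup_{y\ne x}\frac{M(y)-M(x)}{y-x}>z\Big\}\le\frac{2(\sup M-\inf M)}{z}.$$
Let $z\ge1$. Applying the inequality to $G$ gives
$$\mathbf P\big(\operatorname{sl}(G,\xi)>z\big)\le\mathbf P\big(g(\xi)>\sqrt z\big)+2/\sqrt z .$$
Next let $M$ be $G^{-1}$ truncated at $\pm(\sqrt z+1)$. Its oscillation is at most $4\sqrt z$. If $|\xi|\le\sqrt z$, then $d(G^{-1}(w),\xi)\le|M(w)-M(W)|$ for all $w$. Since $W$ is uniform,
$$\mathbf P\big(\operatorname{sl}(G^{-1},W)>z\big)\le\mathbf P\big(|\xi|>\sqrt z\big)+8/\sqrt z .$$
Integrate both bounds against $dz/z$ over $[1,\infty)$. □

## C. Attaining the Memory Bound

Let $q$ and $r$ be regular, with common entropy $h_0$. On $(0,1)$ define
$$a(u)=\log q(Q(u))+h_0,\qquad b(u)=\log r(R(u))+h_0 .$$
These functions have mean zero and $L^2$ norms $\sigma_q$ and $\sigma_r$. Their derivatives are bounded by $C/\min\{u,1-u\}$. Also, $Q'=e^{h_0-a}$ and $R'=e^{h_0-b}$.

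**Lemma 4** *For each $m$ there is a measure-preserving bijection $\Pi$ of $[0,1]^m$, up to null sets, with the following properties. The cube splits into finitely many boxes, on each of which $\Pi$ is affine with derivative $\operatorname{diag}(e^{c_1},\dots,e^{c_m})$. The functions*
$$\lambda_i(u)=a(u_i)+c_i(u)-b(\Pi(u)_i)$$
*have mean zero, and $\sum_i\|\lambda_i\|_2\le(|\sigma_q-\sigma_r|+o(1))\sqrt m$ as $m\to\infty$.*

**Proof.** Let $\bar a$ and $\bar b$ be the averages of $a$ and $b$ over $N$ equal subintervals, with $N$ so large that both $L^2$ errors are at most $1/m$. List the $N^m$ grid cubes once in increasing order of $\sum_i\bar a(u_i)$, and once in increasing order of $\sum_i\bar b(v_i)$. Match the two lists. For $u$ in a cube and $v$ in its partner, put
$$D=\sum_i\bar a(u_i)-\sum_i\bar b(v_i).$$
This is the monotone coupling, so $\|D\|_2$ is the quadratic Wasserstein distance between the two sums. Replacing $\bar a,\bar b$ by $a,b$ changes that distance by at most 2. The central limit theorem, together with convergence of second moments, gives $\|D\|_2=(|\sigma_q-\sigma_r|+o(1))\sqrt m$.

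Consider the array $D/m-\bar a(u_i)+\bar b(v_i)$, indexed by cubes and coordinates. All its row and column sums vanish. The integer arrays with this property span the space of all real arrays with it. Hence, for small $\theta>0$ with $e^\theta$ rational, there is an array $c$ with entries in $\theta\mathbb Z$ and vanishing row and column sums that lies within $1/m$ of ours in every entry.

Choose a positive integer $K$ such that all the numbers $Ke^{-c_i}$ are integers. Cut each cube into $K^m$ equal cubes. Cut its partner by dividing side $i$ into $Ke^{-c_i}$ equal parts, which again gives $K^m$ pieces. Let $\Pi$ map the former pieces onto the latter by translations and coordinate scalings. Then $\mathbf E\lambda_i=\mathbf Ec_i=0$ and $\|\lambda_i-D/m\|_2\le3/m$, which proves the lemma. □

**Proof of the second part of Theorem 3.** Fix $m$, and let $u_k$, $k\in\mathbb Z$, be iid uniform on $[0,1]^m$. Applying scalar functions coordinatewise, set
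$$\epsilon_k=Q(u_k),\qquad \Psi=R\circ\Pi\circ\Phi_q,\qquad \eta_k=\Psi(\epsilon_{k-1}),\qquad Z_k=\epsilon_k+\eta_k .$$
Concatenate the blocks $Z_k$ and shift by an independent uniform phase in $\{0,\dots,m-1\}$. This gives a time series $X$. The coordinates of the $\epsilon_k$ are iid with density $q$, those of the $\eta_k$ are iid with density $r$, and $\epsilon_k=\Psi^{-1}(\eta_{k+1})$. So the hypothesis of Lemma 1 holds in both directions.

We now bound $h(Z_{1:n})$ for $n\ge2$. Constants may depend on $q$, $r$ and $\Pi$. Let $\Delta$ be the least distance of any $u_k$ or $\Pi(u_k)$, $0\le k\le n$, from the boundary of its box. Then $\mathbf P(\Delta<z)=O(nz)$, and hence $\mathbf E\log(1/\Delta)=O(\log n)$.

For a large constant $C_1$, the cube of radius $\Delta/(C_1n)$ around $u_k$ lies in a single box. On this cube, each of $a(u_i)$ and $b(\Pi(u)_i)$ differs from its value at $u_k$ by at most $1/n$. Let $\mathcal N_k$ be the image of the cube under $Q$. It has two properties.

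- On $\mathcal N_k$ the map $\Psi$ acts coordinatewise, and its $i$th derivative lies between $0$ and $e^{\lambda_i(u_k)+2/n}$.
- For some constant $C_2$, the set $\mathcal N_k$ contains the cube of radius $(\Delta/n)^{C_2}$ around $\epsilon_k$. This holds because $Q'=e^{h_0-a}$ and $a=O(\log(1/\Delta))$ on the relevant intervals.

Define
$$K_i=\Big\lceil\max_{0\le k\le n}\sum_{j=0}^{k-1}\lambda_i(u_j)+2+C_2\log(n/\Delta)\Big\rceil,\qquad S=\big(K_i,\lfloor e^{K_i}\epsilon_{0,i}\rfloor\big)_{i\le m}.$$
The message $S$ gives an estimate $\hat\epsilon_0$ with error at most $e^{-K_i}$ in coordinate $i$. Put $\hat\epsilon_k=Z_k-\Psi(\hat\epsilon_{k-1})$. By induction, the two properties show that $\hat\epsilon_k\in\mathcal N_k$ for all $k\le n$. In particular,
$$-\log q(\hat\epsilon_{k,i})\le-\log q(\epsilon_{k,i})+1/n .$$
Since $\Psi(\hat\epsilon_{k-1})$ is a function of $(S,Z_{1:k-1})$, Gibbs' inequality gives
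$$h(Z_{1:n})\le H(S)+nmh_0+m .$$

The logarithmic moment makes $H(\lfloor\epsilon_{0,i}\rfloor)$ finite, and $H(K_i)\le1+\log(1+\mathbf EK_i)$. Given these two variables, $\lfloor e^{K_i}\epsilon_{0,i}\rfloor$ takes at most $e^{K_i}+2$ values. Using (7), we obtain
$$H(S)\le\sum_i\mathbf EK_i+O(\log n)=\Big(\sum_i\|\lambda_i\|_2+o(1)\Big)\sqrt{2n/\pi}.$$

It remains to pass to $X$. Conditioning on the phase costs at most $\log m$. Given the phase, extending a window by one observation on either side adds at least $h_0$ to its entropy. A window of length $n$ extends to at most $n/m+2$ full blocks. Therefore
$$h(X_{1:n})-nh_0\le\Big(m^{-1/2}\sum_i\|\lambda_i\|_2+o(1)\Big)\sqrt{2n/\pi}.$$
This gives $\bar h(X)=h_0$, so $X$ is $(q,r)$-reversible by Lemma 1, and the left side equals $I_n$. Letting $m\to\infty$ and using Lemma 4 completes the proof. □
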